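# CV-QAOA in Complex Time: A Gap-Free Proof for the Rotated Square Well

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bharadwaj, Luo and Zhou proved that the $d$-dimensional Rotated Square Well is solved by an adiabatic evolution of duration $O(\log^8 d)$, and by a continuous-variable QAOA circuit with $d^{o(1)}$ queries. We give a short, self-contained proof that uses no gap estimate along the path, no adiabatic theorem and no high-order product formula. Shifting the schedule into complex time makes the evolution contractive, and one Cauchy integral then bounds the amplitude left outside the well. The argument also improves the bounds. The runtime drops to $O(\log^2 d)$, the first-order product formula succeeds with $\operatorname{polylog}(d)$ queries, and one extra layer returns an exact minimizer in a single run.

## 1 Introduction

Quantum algorithms for continuous optimization, such as Quantum Hamiltonian Descent [2] and the Continuous-Variable Quantum Approximate Optimization Algorithm (CV-QAOA) [3], steer a wavefunction toward the minimum of a cost function. For nonconvex costs, rigorous guarantees usually come from tracking the instantaneous ground state.

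Bharadwaj, Luo and Zhou [1] take this route for their main result, which concerns the Rotated Square Well. Each of $d$ hidden coordinates must fail with probability $O(1/d)$, so polylogarithmic time calls for exponential accuracy. They prove a uniform spectral gap, show that it survives smoothing, and localize the final ground state. They then apply the exponential adiabatic theorem of Hagedorn and Joye [4], tracking the constants inside its proof, and discretize with Suzuki formulas of growing order.

In this paper, we prove their theorem without following the ground state. Success only requires the particle to end in the well, and this can be shown directly.

### 1.1 CV-QAOA with a harmonic mixer

The setting is that of Ref. [1]. Fix constants $\sigma,\delta,B>0$ and $a>\delta$. The sharp well and its smoothing of width $\eta>0$ are

$$
w_0=-\mathbf 1_{\{|z|<\delta\}},\qquad w_\eta=g_\eta*w_0,\qquad g_\eta(z)=\frac{e^{-z^2/\eta^2}}{\sqrt\pi\,\eta}.
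$$

**Problem 1 (Rotated Square Well).** Let $R\in\mathbf O(d)$ and $\boldsymbol b\in[-B,B]^d$ be unknown, and put

$$
W^\eta(\boldsymbol x)=\sum_{j=1}^d w_\eta\big((R\boldsymbol x+\boldsymbol b)_j\big).
$$

The task is to minimize $W^0$. The relaxed task is to find a point of $V_a=\{\boldsymbol x:\|R\boldsymbol x+\boldsymbol b\|_\infty\le a\}$.

The mixer is $\mathcal A=-\frac12\Delta+|\boldsymbol x|^2/(8\sigma^4)$, and the initial state is its Gaussian ground state $|\sigma\rangle$. The *continuous evolution* is generated by $(1-s(t))\mathcal A+s(t)W^\eta$ for $0\le t\le T$, with the polynomial schedule

$$
s(t)=s_f\,\frac{\int_0^{t/T}v^M(1-v)^M\,dv}{\int_0^1v^M(1-v)^M\,dv},\qquad s_f=1-\nu^2. \tag{1.1}
$$

The integer $M\ge1$, the runtime $T$ and $\nu\in(0,1)$ are free parameters.

A CV-QAOA layer is a unitary $e^{-i\beta\mathcal A}e^{-i\gamma W^\eta}$, and it costs one *phase query*. The *first-order product formula* applies $p$ layers with angles

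$$
\beta_j=\tau(1-s(t_j)),\qquad \gamma_j=\tau s(t_j),\qquad \tau=T/p,\qquad t_j=(j-\tfrac12)\tau. \tag{1.2}
$$

### 1.2 Summary of results

The result we reprove is Theorem 1.4 of Ref. [1]. It is formalized there as Theorem 4.2 (runtime) and Corollary 4.3 (queries), both with target $V_a$, and is supplemented by Proposition C.13 (exact minimization). We obtain all three with better bounds.

**Theorem 1.1 (Informal: polylogarithmic runtime and query complexity).** *With any fixed success probability below one, the continuous evolution reaches $V_a$ in time $O(\log^2 d)$, and the first-order product formula reaches $V_a$ with $\operatorname{polylog}(d)$ queries to the smoothed cost. For the smoothed cost, one further layer turns either output into a global minimizer of $W^0$.*

| | Ref. [1] | This paper |
|---|---|---|
| Spectral input | Uniform gap, stability under smoothing, ground-state decay (C.1, C.3, C.4) | One operator inequality (Lemma 3.2) |
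| Dynamics | Hagedorn–Joye theorem, endpoint matching, analytic perturbation theory (C.5–C.9) | One contour integral (Proposition 3.1) and an energy cutoff |
| Discretization | Suzuki formulas of growing order (C.10–C.12) | First order, by the same integral |
| Runtime | $O(\log^8 d)$ | $O(\log^2 d)$ |
| Queries at $\eta\asymp\log^{-2}d$ | $d^{o(1)}$ | $O(\log^{10}d)$ |
| Exact minimizer | Mean of $O(\log d)$ runs | One run |

*Table 1: The two proofs compared. The smoothing width shown is the one used in Ref. [1].*

The separate results of Ref. [1] on quadratics, analytic costs and classical algorithms are not treated here.

### 1.3 Related work

The problem, the mixer, the schedule (1.1) and the reduction to one dimension all come from Ref. [1]. We know of no other proof of its theorem.

Our main estimate combines three known ideas. First, a monotone schedule lowers the *mean* energy whether or not there is a gap, as shown by Callison et al. [5] (see also [6]). We need an exponential tail bound in place of a mean. Second, integrating the Schrödinger equation along dissipative complex paths goes back to Landau and was developed in Refs. [7, 8]. Those works use gaps, whereas our damping comes from monotonicity. Complex time also gives exact amplitudes in multistate Landau–Zener models [9, 10]. Third, the periodic kernel in our Cauchy integral is the standard one from the analysis of the trapezoidal rule [11].

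An, Costa and Berry [12] gave evidence that first-order Trotterization of a gapped path with flat endpoints converges exponentially. Proposition 3.1 proves a related effect for the probability of missing the well. Recent work gives a gap-free $O(1/T)$ comparison of discrete and continuous evolutions [13], and product formulas with polylogarithmic overhead for bounded generators [14]. We use none of these results.

The appendices adapt standard tools. The cutoff comparison in Appendix A.1 follows the usual Hilbert-space proof of the Hille–Yosida theorem [15]. Lemma A.1 is an analytic-vector [16] version of the moment bound in [1, Lemma C.10]. The extra layer rests on the observation of Verdon et al. [3] that a CV-QAOA layer performs a gradient step.

### 1.4 Outline of the paper

Section 2 states the results precisely and sketches the argument. Section 3 proves the main estimate for a mixer with an energy cutoff, and Section 4 discusses its scope. Appendix A removes the cutoff and deduces the runtime and query bounds. Appendix B treats exact minimization.

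## 2 The Rotated Square Well problem

In this section, we state the three results and reduce them to one dimension. Constants, including those in $O(\cdot)$, depend only on $\sigma,\delta,a,B$, and $C$ may change from line to line. We always take

$$
M=30n,\qquad T=100Mn=3000n^2,\qquad \nu=e^{-8n}, \tag{2.1}
$$

where $n$ is an integer larger than a suitable constant.

Below, $d\ge1$, $\varepsilon\in(0,1/3)$, and $\eta_0\in(0,1]$ is a sufficiently small constant. No algorithm parameter depends on $R$ or $\boldsymbol b$.

**Theorem 2.1 (Runtime).** *There is $n=O(\log(d/\varepsilon))$ such that, for every $0\le\eta\le\eta_0$, the continuous evolution ends in $V_a$ with probability at least $1-\varepsilon$. Its runtime is $T=O(\log^2(d/\varepsilon))$.*

**Theorem 2.2 (Query complexity).** *Let $0<\eta\le\eta_0$ and $\ell=\log(d/(\varepsilon\eta))$. There are $n=O(\ell)$ and $p=O(\ell^6/\eta^2)$ such that the product formula (1.2) ends in $V_a$ with probability at least $1-\varepsilon$.*

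**Proposition 2.3 (Exact minimization).** *With $\eta,\ell,n,p$ as in Theorem 2.2, there are angles $0<\beta\le1$ and $\gamma=O(\ell^3/\eta^2)$ with the following property. If the layer $e^{-i\beta\mathcal A}e^{-i\gamma W^\eta}$ is appended to the product formula or to the continuous evolution, then the measured point satisfies $W^0(\boldsymbol x)=-d$ with probability at least $1-\varepsilon$.*

At $\eta=\eta_0$, an exact minimizer therefore costs total evolution time $O(\log^3(d/\varepsilon))$, or $O(\log^6(d/\varepsilon))$ queries. At the width $\eta\asymp\log^{-2}(d/\varepsilon)$ of Ref. [1], these exponents become $7$ and $10$.

An oracle with additive error $\epsilon'$ changes the output state by at most $\epsilon'\sum_j|\gamma_j|=O(\epsilon'\ell^3/\eta^2)$. Hence $O(\ell)$-bit values suffice. For fixed $\varepsilon$ and either width, this is the $O(\log d)$-bit query model of Ref. [1].

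**Reduction to one dimension.** In the coordinates $\boldsymbol z=R\boldsymbol x+\boldsymbol b$, the initial state is a product, and the mixer and the cost are sums of one-coordinate terms. Put $\omega=1/(2\sigma^2)$. Up to a global phase, a coordinate with shift $|b|\le B$ has mixer $A$ and cost $-D$, where

$$
A=-\tfrac12\partial_z^2+\tfrac12\omega^2(z-b)^2-\tfrac12\omega,\qquad D=-w_\eta,\qquad 0\le D\le1 .
$$

The spectrum of $A$ is $\{0,\omega,2\omega,\dots\}$. The coordinate starts in the normalized Gaussian $\phi$ with $A\phi=0$. By a union bound, it suffices to bound its failure amplitude by $Ce^{-cn}$, with $c>0$ and $C$ uniform in $b$.

**Proof sketch.** Suppose for a moment that $A$ is bounded, and write the Hamiltonian as $A-s(t)(A+D)$. Because $\phi$ overlaps the well, $A+D\ge c_0$ for some $c_0>0$. Continue the solution $\psi(t)$ along the path $0\to iy\to T+iy\to T$.

- On the first leg the schedule is almost $0$, so $\psi(iy)\approx\phi$.
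- On the second leg $\operatorname{Im}s(t+iy)\approx ys'(t)\ge0$. The norm decays at rate at least $c_0\operatorname{Im}s$, so $\|\psi(T+iy)\|\lesssim e^{-c_0y}$.
- On the third leg the schedule is almost $1$, so $\psi(T)\approx e^{yD}\psi(T+iy)$.

The factor $e^{yD}$ does nothing outside the sharp well, so the amplitude there is at most about $e^{-c_0y}$. The next section makes this argument rigorous, directly for the product formula.

## 3 The product formula in complex time

In this section, we prove the estimate behind both theorems. Let $0\le\eta\le1$. For a cutoff $\Lambda\ge\max(1,\omega)$, put $A_\Lambda=\min(A,\Lambda)$ and

$$
L(t)=e^{-i\tau(1-s(t))A_\Lambda}\,e^{i\tau s(t)D},\qquad
F(\zeta)=L(t_p+\zeta)\cdots L(t_1+\zeta).
$$

Both are entire functions, and $F(0)$ is the product formula with truncated mixer. The constant $c$ is fixed in Lemma 3.2.

**Proposition 3.1 (Amplitude outside the well).** *Suppose that $\Lambda\le e^{24n}$ and $\tau\le1/(2\Lambda)$. If $f:\mathbb R\to[0,1]$ is measurable and vanishes wherever $D>c$, then*

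$$
\|fF(0)\phi\|\le C\big(e^{-cn}+e^{-13n}\|[f,A_\Lambda]\|\big).
$$

The proof uses two short lemmas.

**Lemma 3.2 (Damping of one layer).** *There is a constant $c\in(0,\frac12]$ such that*

$$
\|e^{-\kappa A_\Lambda}e^{-\kappa D}\|\le e^{-8c\kappa}\qquad\text{for }0\le\kappa\le 1/(2\Lambda).
$$

*Proof.* Let $m=\|D^{1/2}\phi\|\le1$. Then $m^2$ is the probability that a normal variable with mean $b$ and variance $\sigma^2+\eta^2/2$ lies in $(-\delta,\delta)$. So $m$ is bounded below by a positive constant. For a unit vector $g=\alpha\phi+g^\perp$ with $g^\perp\perp\phi$,

$$
m\le m|\alpha|+\|g^\perp\|\le\|D^{1/2}g\|+2\|g^\perp\|,\qquad
\omega\|g^\perp\|^2\le\langle g,A_\Lambda g\rangle .
$$

Hence $A_\Lambda+D\ge16c$ for a constant $c\in(0,\frac12]$. Since $e^{-2x}\le1-x$ on $[0,\frac12]$,

$$
e^{-2\kappa A_\Lambda}\le1-\kappa A_\Lambda\le1+2\kappa(D-8c)\le e^{2\kappa(D-8c)} .
$$

Multiply on the left and on the right by $e^{-\kappa D}$. ∎

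**Lemma 3.3 (The schedule near the real axis).** *For $t\in[0,T]$ and real $|y|\le n$, we have $0\le s'(t)\le3M/T$ and*

$$
|s(t+iy)-s(t)-iys'(t)|\le|y|\big(\tfrac12s'(t)+e^{-M}\big).
$$

*Proof.* Write $s'=\lambda\theta^M$, where

$$
\theta(t)=\frac{4t(T-t)}{T^2},\qquad
\lambda=\frac{s_f(2M+1)}{4^M\,T}\binom{2M}{M}\le\frac{3M}{T}\le\frac12 .
$$

We have $|\theta(t+iy)-\theta(t)|\le8n/T\le1/(10M)$. If $\theta(t)\ge\frac14$, then $|s'(t+iy)/s'(t)-1|\le e^{2/5}-1<\frac12$. Otherwise both values of $\theta$ have modulus below $0.35<1/e$, so $|s'(t+iy)-s'(t)|\le e^{-M}$. Now integrate in $y$. ∎

*Proof of Proposition 3.1.* We work on the rectangle

$$
\Omega=\{\zeta=x+iy:\ |x|\le\tau/2,\ \ -\tau n\le y\le n\}.
$$

Put $D_c=\min(D,c)$ and define

$$
J=\nu^2A_\Lambda-s_fD_c,\qquad G(\zeta)=e^{i\zeta J}fF(\zeta)\phi .
$$

The function $G$ is entire, and we must bound $G(0)$.

**Step 1: the top and bottom sides.** Removing the outer unitary factors of a layer gives

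$$
\|L(t_j+\zeta)\|=\|e^{-\kappa_jA_\Lambda}e^{-\kappa_jD}\|,\qquad \kappa_j=\tau\operatorname{Im}s(t_j+\zeta).
$$

By Lemma 3.3, $\kappa_j=\tau y(r_j+\epsilon_j)$ with $\frac12s'(t_j+x)\le r_j\le\frac32s'(t_j+x)$ and $|\epsilon_j|\le e^{-M}$. Together, the terms $\epsilon_j$ change the product of these norms by a factor of at most $\exp(2\Lambda Tne^{-M})\le2$.

The function $s'$ is unimodal on $[0,T]$, so its total variation is at most $6M/T$. The Riemann sum $\tau\sum_js'(t_j+x)$ is therefore within $6M\tau/T$ of $s_f$, and

$$
\tfrac14\le\tau\sum_jr_j\le2 .
$$

For $y\ge0$, Lemma 3.2 applies with $\kappa=\tau yr_j$, because $yr_j\le1$. For $y<0$, use the trivial bound $e^{2\Lambda|\kappa|}$. This yields

$$
\|F(\zeta)\|\le2e^{-2cy}\quad(y\ge0),\qquad
\|F(\zeta)\|\le2e^{4\Lambda|y|}\le2e^{2n}\quad(y<0). \tag{3.1}
$$

Since $-c\le J\le\Lambda$, we have $\|e^{i\zeta J}\|\le e^{cy}$ for $y\ge0$, and $\|e^{i\zeta J}\|\le e^{n/2}$ on all of $\Omega$. Thus

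$$
\|G\|\le2e^{-cn}\ \text{ on the top side},\qquad \|G\|\le2e^{5n/2}\ \text{ on the bottom side}. \tag{3.2}
$$

**Step 2: the vertical sides.** Put $\mathcal E=e^{-4n}+e^{-16n}\|[f,A_\Lambda]\|$. We claim that, for $|y|\le n$,

$$
\|L(iy)\phi-\phi\|\le C\tau\mathcal E,\qquad
\|fL(T+iy)-e^{-i\tau J}f\|\le C\tau\mathcal E. \tag{3.3}
$$

Since $s'(0)=s'(T)=0$, Lemma 3.3 shows that setting $y=0$ changes either layer by at most $C\tau\Lambda ne^{-M}\le C\tau e^{-4n}$. The first bound then follows from $L(0)\phi=\phi$.

For the second, consider $fL(T)=fe^{-i\tau\nu^2A_\Lambda}e^{i\tau s_fD}$. Moving $f$ past the first exponential costs at most $\tau\nu^2\|[f,A_\Lambda]\|$. By the hypothesis on $f$, we have $fe^{i\tau s_fD}=e^{i\tau s_fD_c}f$. Merging the two exponentials into $e^{-i\tau J}$ costs at most half the norm of the commutator of their exponents, and so at most $\tau^2\nu^2\Lambda\le\tau\nu^2$. This proves (3.3).

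Let $\zeta_\pm=\pm\tau/2+iy$. Shifting the time grid by one step removes the first layer and adds a last one:

$$
F(\zeta_+)\,L(iy)=L(T+iy)\,F(\zeta_-).
$$

Apply this identity to $\phi$ and multiply on the left by $e^{i\zeta_+J}f$. By (3.1) and (3.3),

$$
\|G(\zeta_+)-G(\zeta_-)\|\le C\tau e^{5n/2}\mathcal E. \tag{3.4}
$$

**Step 3: the Cauchy integral.** By the residue theorem,

$$
G(0)=\frac1\tau\oint_{\partial\Omega}\frac{G(\zeta)}{e^{2\pi i\zeta/\tau}-1}\,d\zeta .
$$

The kernel $(e^{2\pi i\zeta/\tau}-1)^{-1}$ has modulus at most $2$ on the top side and at most $2e^{-2\pi n}$ on the bottom side. At $\zeta_+$ and $\zeta_-$ it takes the same value, of modulus at most $1$. The vertical sides have opposite orientations and length at most $2n$. So (3.2) and (3.4) give

$$
\|G(0)\|\le4e^{-cn}+4e^{(5/2-2\pi)n}+Cne^{5n/2}\mathcal E\le C\big(e^{-cn}+e^{3n}\mathcal E\big),
$$

which implies the claimed bound. ∎

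## 4 Discussion and Outlook

The proof rests on three facts: the initial state overlaps the well, the schedule is increasing with flat ends, and the cost is nearly zero away from the well. The only spectrum we use is that of the harmonic oscillator. We have not optimized the numerical constants.

Ref. [1] shows along the way that the final state is close to the ground state. Our argument does not show this, and the theorems do not require it. For the same reason, we can take the free parameter $\nu$ exponentially small in $n$ at no cost in runtime.

Two questions remain. One is whether the product formula succeeds in a single run with polylogarithmically many queries to the *sharp* well, since both query analyses use smoothing. The other is whether a different contour can force the cost close to its minimum value. Ours only forces it below a threshold set by the initial overlap.

## Appendix A Removing the cutoff: runtime and query complexity

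In this appendix, we deduce Theorems 2.1 and 2.2 from Proposition 3.1. Fix $K\ge1$ with $\int_K^\infty g_1\le c$. Then, for every $\eta\ge0$,

$$
D(z)\le c\qquad\text{whenever }|z|\ge\delta+K\eta. \tag{A.1}
$$

We require $K\eta_0\le(a-\delta)/2$.

### A.1 Runtime of the continuous evolution

*Proof of Theorem 2.1.* Let $\psi(t)$ and $\psi_\Lambda(t)$ be the continuous evolutions of $\phi$ with mixers $A$ and $A_\Lambda$. Take $\Lambda=\nu^{-3}=e^{24n}$. Fix a smooth $f:\mathbb R\to[0,1]$ with $f=0$ on $|z|\le(a+\delta)/2$ and $f=1$ on $|z|\ge a$. By (A.1), it vanishes wherever $D>c$.

**The truncated evolution.** In the eigenbasis of $A$, the operator $z-b$ only connects levels $k$ and $k+1$, with matrix element $\sqrt{(k+1)/(2\omega)}$. Commuting with $A_\Lambda$ multiplies this element by a number of modulus at most $\omega$, which is zero once $k\omega\ge\Lambda$. Hence $\|[z,A_\Lambda]\|\le C\sqrt\Lambda$.

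Expand $1-f\in C_c^\infty$ as a Fourier integral and use $\|[e^{i\xi z},A_\Lambda]\|\le|\xi|\,\|[z,A_\Lambda]\|$. This gives $\|[f,A_\Lambda]\|\le C\sqrt\Lambda=Ce^{12n}$. Both generators are bounded, so $F(0)\phi\to\psi_\Lambda(T)$ as $p\to\infty$. Proposition 3.1 therefore yields

$$
\|f\psi_\Lambda(T)\|\le Ce^{-cn}. \tag{A.2}
$$

**Comparison of cutoffs.** Put $q=s/(1-s)$, which increases from $q(0)=0$. For any cutoff $\Lambda'$, the Hamiltonian is $(1-s)N$ with $N=A_{\Lambda'}-qD$. The vector $u=N\psi_{\Lambda'}$ satisfies

$$
iu'=(1-s)Nu-iq'D\psi_{\Lambda'},\qquad u(0)=0 .
$$

So $\|u\|\le q$, and hence $\|A_{\Lambda'}\psi_{\Lambda'}\|\le2q$.

For $\Lambda'>\Lambda$, the operator $E=A_{\Lambda'}-A_\Lambda$ is a function of $A$ with $0\le E\le A_{\Lambda'}$ and $E=A_\Lambda E/\Lambda$. Thus

$$
\frac{d}{dt}\|\psi_\Lambda-\psi_{\Lambda'}\|^2
\le\frac{2(1-s)}{\Lambda}\,|\langle A_\Lambda\psi_\Lambda,E\psi_{\Lambda'}\rangle|
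\le\frac{8(1-s)q^2}{\Lambda}\le\frac{8}{\nu^2\Lambda}=8\nu .
$$

As $\Lambda'\to\infty$, we have $e^{-i\beta A_{\Lambda'}}\to e^{-i\beta A}$ strongly. The Dyson series in $D$ converges term by term, and its $k$th term has norm at most $T^k/k!$. Hence $\psi_{\Lambda'}(T)\to\psi(T)$. With (A.2), this gives

$$
\|\mathbf 1_{\{|z|>a\}}\psi(T)\|\le Ce^{-cn}+\sqrt{8T\nu}\le Ce^{-cn}.
$$

Take $n=\lceil C\log(d/\varepsilon)\rceil$ and sum the failure probabilities over the $d$ coordinates. ∎

### A.2 Query complexity of the first-order formula

For the smoothed well, a much lower cutoff suffices. From now on $0<\eta\le\eta_0$, and

$$
\Lambda=\big(e^{C_0+1}\,T/\eta\big)^2,\qquad C_0=2e^4. \tag{A.3}
$$

Since $|g_\eta(x+iy)|=e^{y^2/\eta^2}g_\eta(x)$, the function $D$ is entire and

$$
|D(z)|\le e^4\qquad\text{for }|\operatorname{Im}z|\le2\eta. \tag{A.4}
$$

**Lemma A.1 (High energies stay empty).** *Every state $g$ reached from $\phi$ during the untruncated product formula or continuous evolution satisfies $\|\mathbf 1_{\{A>\Lambda\}}g\|\le e^{-T}$.*

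*Proof.* Let $\hat a=\partial_z+\omega(z-b)$ be the lowering operator, so that $\hat a^\dagger\hat a=2A$ and $\hat aA=(A+\omega)\hat a$. Define

$$
\|g\|_*=\sum_{m\ge0}\frac{\eta^m}{m!}\,\|\hat a^mg\| .
$$

Then $\|\phi\|_*=1$, and $e^{-i\beta A}$ preserves this norm. Leibniz's rule gives $\hat a^m(Dg)=\sum_j\binom mjD^{(j)}\hat a^{m-j}g$. Cauchy's estimate and (A.4) give $\eta^j\|D^{(j)}\|_\infty/j!\le e^42^{-j}$. Hence $\|Dg\|_*\le C_0\|g\|_*$.

The total cost angle is at most $T$. Summing the exponential series, or the Dyson series in continuous time, shows that every state reached has $\|g\|_*\le e^{C_0T}$.

Finally, $(\hat a^\dagger)^m\hat a^m=\prod_{k=0}^{m-1}2(A-k\omega)\ge\Lambda^m\mathbf 1_{\{A>\Lambda\}}$ whenever $\Lambda\ge2m\omega$. Taking $m=T$, which is an integer, we get

$$
\Lambda^{T/2}\,\|\mathbf 1_{\{A>\Lambda\}}g\|\le\|\hat a^Tg\|\le\big(e^{C_0}T/\eta\big)^T .
$$

Now use (A.3). ∎

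*Proof of Theorem 2.2.* Take $n=\lceil C\ell\rceil$ and $p=\lceil2\Lambda T\rceil=O(\ell^6/\eta^2)$. For large $C$ we have $\eta\ge e^{-n}$ and $\Lambda\le e^{3n}$. Let $\psi$ be the output of the product formula in one coordinate.

Replace $A$ by $A_\Lambda$ one layer at a time, starting from the last. By Lemma A.1, each replacement changes the output by at most $2e^{-T}$. Then apply Proposition 3.1 with $f=\mathbf 1_{\{|z|\ge\delta+K\eta\}}$ and the trivial bound $\|[f,A_\Lambda]\|\le2\Lambda$:

$$
\|\mathbf 1_{\{|z|\ge\delta+K\eta\}}\psi\|\le Ce^{-cn}+2pe^{-T}\le Ce^{-cn}. \tag{A.5}
$$

Since $\delta+K\eta<a$, a union bound over the coordinates completes the proof. ∎

The bound (A.5) also holds for the continuous evolution. To see this, let $p\to\infty$ in Proposition 3.1 with the same $f$ and $\Lambda$, and use

$$
\frac{d}{dt}\|\psi-\psi_\Lambda\|^2\le2\|(A-A_\Lambda)\psi\|\le2\|A^2\psi\|^{1/2}\,\|\mathbf 1_{\{A>\Lambda\}}\psi\|^{1/2}\le C\Lambda e^{-T/2}.
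$$

The last step needs $\|A^2\psi\|\le2\Lambda^2$. This follows from the proof of Lemma A.1, because the operator product there is at least $A^T\ge\Lambda^{T-4}A^4$ on $\{A>\Lambda\}$. The resulting error $C(\Lambda T)^{1/2}e^{-T/4}$ is at most $Ce^{-cn}$.

## Appendix B Exact minimization with one more layer

By (A.5), each coordinate ends within $K\eta$ of the well. In this appendix, we show that one gradient step carries it strictly inside.

*Proof of Proposition 2.3.* Let $\psi$ be the output of either evolution in one coordinate, and keep $\Lambda$ as in (A.3). Put

$$
\mu=\frac{4n}{\eta},\qquad \rho=\frac{\eta}{\sqrt\Lambda},\qquad h=\frac\rho\mu,\qquad
\beta=\frac{\arcsin(\omega h)}{\omega},\qquad \gamma=\frac{\delta\eta}{h}=O\!\left(\frac{nT}{\eta^2}\right).
$$

Let $U=e^{-i\beta A}e^{i\gamma D}$ and $\hat p=-i\partial_z$. The oscillator rotates $(z-b,\hat p/\omega)$, and the phase adds $\gamma D'$ to $\hat p$. The measured position is therefore

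$$
X=U^\dagger zU=\Theta(z)+h\hat p,\qquad
\Theta(z)=z+\delta\eta D'(z)+(\cos\omega\beta-1)(z-b).
$$

We show that $\|\mathbf 1_{\{X\ge\delta\}}\psi\|\le Ce^{-cn}$. The event $X\le-\delta$ follows by reflecting $z$ and $b$.

**The map $\Theta$ moves points inside.** For $z\ge0$,

$$
-\delta\eta D'(z)=\frac{\delta}{\sqrt\pi}\Big(e^{-(z-\delta)^2/\eta^2}-e^{-(z+\delta)^2/\eta^2}\Big)\in\Big[0,\frac{\delta}{\sqrt\pi}\Big].
$$

If $\eta_0$ is small, this displacement is at least $(K+1)\eta$ when $|z-\delta|\le K\eta$, and $\delta/\sqrt\pi\le\delta-\eta$. So the odd function $z+\delta\eta D'(z)$ has modulus at most $\delta-\eta$ on $|z|\le\delta+K\eta$. The last term of $\Theta$ is $O(h^2)$ there, and hence $\Theta\le\delta-\eta/2$ on that interval.

Consequently $Y=e^{\mu(\Theta-\delta)+n}$ is at most $e^{-n}$ on the same interval. Put

$$
g=\mathbf 1_{\{A\le\Lambda\}}\psi,\qquad \tilde g=\frac{g}{1+Y}.
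$$

By (A.5) and Lemma A.1, $\|\psi-\tilde g\|\le Ce^{-cn}$. It remains to bound $\|\mathbf 1_{\{X\ge\delta\}}\tilde g\|$.

**The term $h\hat p$ is harmless.** Let $\Phi(z)=\int_0^z(\Theta-\delta)$ and $u=e^{i\Phi/h}\tilde g$. We have $X-\delta=e^{-i\Phi/h}\,h\hat p\,e^{i\Phi/h}$, since the two sides agree on Schwartz functions, a core for both. Thus

$$
\|\mathbf 1_{\{X\ge\delta\}}\tilde g\|=\|\mathbf 1_{\{\hat p\ge0\}}u\| .
$$

By (A.4), $|\Theta'|\le C/\eta$ on $|\operatorname{Im}z|\le\eta$. For real $z$ and $0\le y\le\rho$, it follows that $\mu|\Theta(z-iy)-\Theta(z)|\le C\mu\rho/\eta\le Cn/T\le1$. Since $\operatorname{Re}e^v\ge\frac16$ for $|v|\le1$, we obtain

$$
|1+Y(z-iy)|\ge\tfrac16\big(1+Y(z)\big),\qquad
\big|e^{i\Phi(z-iy)/h}\big|\le\big(e^{1-n}Y(z)\big)^{y/\rho}.
$$

The function $g$ is a polynomial times a Gaussian. So $u$ is holomorphic on this strip, with

$$
|u(z-iy)|\le6e^{(1-n)y/\rho}\,|g(z-iy)|.
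$$

Shifting the contour in the Fourier transform of $u$ gives

$$
\|\mathbf 1_{\{\hat p\ge0\}}u\|\le\|e^{\rho\hat p}u\|=\|u(\cdot-i\rho)\|\le6e^{1-n}\|e^{\rho\hat p}g\| .
$$

Finally, $\hat p^2\le2A+\omega$, and $\hat p$ raises the energy by at most $\omega$. Hence $\|\hat p^kg\|\le(2\Lambda+2k\omega)^{k/2}$. Since $\rho^2\Lambda\le1$ and $\rho\le1$,

$$
\|e^{\rho\hat p}g\|\le\sum_{k\ge0}\frac{(2+2k\omega)^{k/2}}{k!}=C .
$$

Each coordinate therefore misses $(-\delta,\delta)$ with amplitude at most $Ce^{-cn}$. A union bound with $n=\lceil C\ell\rceil$ finishes the proof. ∎
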